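# Proper Agnostic Learning of Halfspaces with Arbitrary Subgaussian Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of finding a halfspace whose error on arbitrarily labelled data is within $\epsilon$ of that of the best halfspace. For fixed $\epsilon$, a polynomial-time algorithm was known for Gaussian features. We give one for every subgaussian feature distribution whose projections are anti-concentrated, and for the uniform distribution on the hypercube. No log-concavity, independence or symmetry is required, and the results extend to any Boolean function of a fixed number of halfspaces. They follow from an additive approximation scheme for the global minimum of any Lipschitz loss of a linear predictor on subgaussian data, which we apply to the ramp loss. The scheme rests on a dichotomy: either a projection of the data behaves like a Gaussian with a point-dependent variance, or a direction correlated with it can be found with inverse polynomial probability.

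## 1 Introduction

Fitting a linear classifier to noisy labels is among the oldest problems in learning theory. Without assumptions on the features, it is NP-hard to find a halfspace that does noticeably better than guessing, even when some halfspace is almost perfect [12]. Kalai, Klivans, Mansour and Servedio [15] showed that assumptions on the features alone change the picture. For several natural distributions, their polynomial regression algorithm comes within $\epsilon$ of the best halfspace in time polynomial in the dimension $d$. Light tails and anti-concentration are all that this method needs [16, 6].

Polynomial regression is *improper*: it returns the sign of a high-degree polynomial. Such a classifier is expensive to store, and it need not be stable under small perturbations of its input [17]. A *proper* learner must return a halfspace. Efficient proper learners with the same accuracy have been found for Gaussian features [9, 20], and their analysis uses the independence of orthogonal projections. Lange and Vasilyan [17] record the problem beyond the Gaussian as open. They note that no $2^{o(d)}$-time algorithm was known even for distributions that are isotropic, log-concave and subgaussian at once.

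In this paper, we show that subgaussian tails and anti-concentration suffice for proper learning in polynomial time, for every fixed $\epsilon$.

### 1.1 Problem description

Let $(x,y)$ be drawn from an unknown distribution on $\mathbb R^d\times\{\pm1\}$, with $d\ge2$. For a given function $\beta:\{\pm1\}^q\to\{\pm1\}$, let $\mathcal H_\beta$ consist of the classifiers
$$h_{U,b}(x)=\beta\big(\operatorname{sign}(u_1\cdot x+b_1),\dots,\operatorname{sign}(u_q\cdot x+b_q)\big),$$
where $U\in\mathbb R^{q\times d}$ has rows $u_1,\dots,u_q$. Halfspaces are the case in which $q=1$ and $\beta$ is the identity. Write $\operatorname{err}(h)=\mathbb P[h(x)\ne y]$ and $\mathrm{opt}=\inf_{h\in\mathcal H_\beta}\operatorname{err}(h)$. A proper agnostic learner receives independent examples and returns $h\in\mathcal H_\beta$ with $\operatorname{err}(h)\le\mathrm{opt}+\epsilon$, with probability at least $1-\delta$.

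Nothing is assumed about the labels. We call $x$ *$\sigma$-subgaussian* if
$$\mathbb P[|u\cdot x|\ge t]\le 2e^{-t^2/(2\sigma^2)}\qquad\text{for all unit vectors }u\text{ and all }t\ge0. \tag{1}$$
This implies $\mathbb E(u\cdot x)^2\le4\sigma^2$. Every bounded distribution satisfies (1) after shrinking, so a second condition is needed to fix the scale. The usual one is anti-concentration:
$$\mathbb P[|u\cdot x+b|<\gamma]\le A\gamma\qquad\text{for all unit vectors }u,\text{ all }b\text{ and all }\gamma>0. \tag{2}$$
Alternatively, one can drop (2) and compete with the best margin error,
$$\mathrm{opt}_\gamma=\inf_{|u_a|\le1,\ b\in\mathbb R^q}\ \mathbb P\Big[h_{U,b}(x)\ne y\ \text{ or }\ \min_a|u_a\cdot x+b_a|<\gamma\Big]. \tag{3}$$

We use $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. For a tensor $T$ of order $l$, we write $T(w)=\langle T,w^{\otimes l}\rangle$. A *flattening* of a symmetric $T$ is its arrangement as a $d^a\times d^b$ matrix, where $a+b=l$ and $a,b\ge1$. The average over a sample indexed by $i\in[n]$ is denoted by $\hat{\mathbb E}$. The letter $C$ and the notation $O(\cdot)$ refer to universal constants.

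We count arithmetic operations on real numbers and allow Gaussian sampling. As is customary, we treat semidefinite programs and singular value decompositions as solved exactly. Our programs have bounded feasible regions, and inverse polynomial errors in their solutions affect only the constants.

### 1.2 Contributions and outline

Our main learning result, Theorem 5.1, is a proper learner with error $\mathrm{opt}_\gamma+\epsilon$ under every subgaussian marginal. It runs in time polynomial in $d$ when $q$, $\sigma/\gamma$ and $\epsilon$ are fixed. It has two consequences for the ordinary optimum.

- Under (1) and (2), the class $\mathcal H_\beta$ is properly learnable to error $\mathrm{opt}+\epsilon$ in polynomial time (Corollary 5.2). This covers the distributions in the question of [17]. It also covers mixtures of arbitrarily many Gaussians with bounded means and covariances bounded above and below, and any subgaussian distribution smoothed by Gaussian noise of fixed variance.
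- The same holds for the uniform distribution on $\{\pm1\}^d$, where (2) fails (Corollary 5.4).

To our knowledge, both statements are new even for one halfspace.

The algorithmic core is Theorem 4.1, which minimizes $\mathbb E f(w\cdot x)$ over the unit ball to additive accuracy $\epsilon$. Here $f$ is any random Lipschitz function, and it may depend on $x$. The algorithm keeps an estimate $v$ of a minimizer $w^*$. In each round it tries to replace the unknown remainder $r=w^*-v$ by a Gaussian random vector. If this replacement changes the objective, the algorithm can find a direction correlated with $r$ and improve $v$.

Section 2 proves the structural fact behind this dichotomy. Section 3 converts it into a certificate that can be computed by semidefinite programming. Section 4 gives the algorithm, and Section 5 applies it to classification.

The dependence on $\epsilon$ is large. For one halfspace under (1) and (2), the running time is $d^{\,2^{\tilde O(\sigma^2A^2/\epsilon^4)}}$, whereas improper learning takes time $d^{\operatorname{poly}(1/\epsilon)}$. We do not determine the best exponent. For statistical query algorithms it must be $\Omega(1/\epsilon^2)$, even with Gaussian features [11].

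### 1.3 Related work

Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [9] gave the first proper agnostic learner for halfspaces with Gaussian features. Tikhonov and Vasilyan [20] improved its exponent to $O(1/\epsilon^2)$ and treated functions of several halfspaces. On Gaussian data these algorithms are faster than ours. They search a low-dimensional subspace, outside of which a weight vector contributes only independent noise. For general subgaussian data this description fails, because the variance of $r\cdot x$ can depend on the label for every direction $r$.

For other marginals, the known fast algorithms have weaker guarantees. Error $O(\mathrm{opt})+\epsilon$ is achievable for log-concave marginals [2, 23]. On the hypercube, reconstruction from Chow parameters gives a halfspace whose error tends to zero with $\mathrm{opt}$ [19, 7], and recent work addresses error $\tilde O(\mathrm{opt})+\epsilon$ [24]. Distribution-free proper learners with a margin [10] take time exponential in the squared ratio of data radius to margin, which is of order $d$ in our setting. Lange and Vasilyan [17] obtain robust classifiers by an improper method.

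Diakonikolas, Hopkins, Pensia and Tiegel [8] showed that the moments of subgaussian distributions have sum-of-squares certificates. These bound directional moments up to constant factors. We need additive accuracy, and we need an optimizer. For general data, even approximating the largest fourth moment is hard under the exponential time hypothesis [3].

Our proof uses van Handel's convex-order form of Talagrand's comparison theorem [22]. It also uses a Gaussian coupling of the kind introduced by Hua, Song and Tudose [14] for Talagrand's convexity problem. The random contraction in Lemma 3.1 follows an idea from tensor decomposition, notably in Ma, Shi and Steurer [18]. Lemma 4.2 reflects the fact that the values of many bounded quadratic forms at one vector can be approximated, on average, using few bits; compare [1, 4]. Finally, Ho-Nguyen and Wright [13] identified the ramp of the distance to misclassification as the loss underlying Wasserstein-robust classification. We use this loss, and their reformulation, in Section 5.

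## 2 Structure of Subgaussian Samples

In this section, we show that subgaussian vectors have analogues of the Hermite polynomials. Their coefficients depend on the point, but they are bounded independently of the dimension. Throughout, $G\sim N(0,I_d)$.

**Theorem 2.1** (van Handel [22]; also stated in [14]). *There is a universal constant $c_0>0$ such that every centered $1$-subgaussian vector $x$ satisfies $\mathbb E\psi(c_0x)\le\mathbb E\psi(G)$ for all convex $\psi:\mathbb R^d\to\mathbb R$.*

After multiplication by a random sign and a rescaling, every subgaussian vector therefore satisfies the following condition.

**Assumption 2.1.** We have $\mathbb Ex=0$, and $\mathbb E\psi(2x)\le\mathbb E\psi(G)$ for all convex $\psi:\mathbb R^d\to\mathbb R$.

### 2.1 A Gaussian coupling and its cumulants

We say that a random vector $Y$ satisfies the *Poincaré inequality* if $\operatorname{Var}\phi(Y)\le\mathbb E|\nabla\phi(Y)|^2$ for all smooth $\phi$. The next lemma is the form of the coupling of [14] that we need. We include a proof.

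**Lemma 2.2.** *Suppose that Assumption 2.1 holds and $x$ has finite support. Then there is a coupling of $x$ and $G$ such that $\mathbb E[G\mid x]=x$ and each conditional law of $G$ given $x$ satisfies the Poincaré inequality.*

*Proof.* Let $x$ take the values $z_s$ with probabilities $p_s>0$. For a tuple $\ell=(\ell_s)$ of affine functions on $\mathbb R^d$, define
$$\Psi(\ell)=\mathbb E\log\sum_sp_se^{\ell_s(G)}-\sum_sp_s\ell_s(z_s).$$
Since $x$ and $G$ are centered, adding the same affine function to every $\ell_s$ leaves $\Psi$ unchanged. To minimize $\Psi$, we may thus restrict to the subspace on which $\sum_sp_s\ell_s\equiv0$.

On this subspace, $\max_s\ell_s$ is nonnegative, and it vanishes identically only if $\ell=0$. Hence $M(\ell)=\mathbb E\max_s\ell_s(G)$ is continuous, positively homogeneous, and positive for $\ell\ne0$. Assumption 2.1 and the identity $\sum_sp_s\ell_s(0)=0$ give
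$$M(\ell)\ge\sum_sp_s\ell_s(2z_s)=2\sum_sp_s\ell_s(z_s).$$
It follows that $\Psi(\ell)\ge M(\ell)/2+\log\min_sp_s$, so $\Psi$ attains its minimum.

At a minimizer, put $\pi_s=p_se^{\ell_s}/\sum_tp_te^{\ell_t}$. Stationarity gives
$$\mathbb E\,\pi_s(G)=p_s,\qquad \mathbb E[G\,\pi_s(G)]=p_sz_s.$$
Given $G$, let $x=z_s$ with probability $\pi_s(G)$. This is a coupling with $\mathbb E[G\mid x]=x$. The conditional law of $G$ has density $\pi_s/p_s$ with respect to $N(0,I_d)$. Since $\log\pi_s$ is concave, the Poincaré inequality follows from the Brascamp–Lieb inequality [5]. ∎

The cumulant tensors $\kappa_l$ of $Y$ are the symmetric tensors defined, for $w$ near zero, by
$$\Lambda(w):=\log\mathbb Ee^{w\cdot Y}=\sum_{l\ge1}\kappa_l(w)/l!.$$

**Lemma 2.3.** *If $Y$ satisfies the Poincaré inequality, then every flattening of $\kappa_l$ has operator norm at most $2^ll!$.*

*Proof.* Define the symmetric Appell tensors $A_j$ by $e^{w\cdot Y-\Lambda(w)}=\sum_jA_j(w)/j!$. Then $A_0=1$ and $\mathbb EA_j=0$ for $j\ge1$. For a symmetric tensor $T$, differentiation in $Y_s$ gives
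$$\partial_s\langle T,A_j\rangle=j\,\langle T(e_s,\cdot),A_{j-1}\rangle.$$
By the Poincaré inequality and induction, $\mathbb E\langle T,A_j\rangle^2\le(j!)^2|T|^2$. Viewing each $A_j$ as a vector, we conclude that the matrices $N_{ab}=\mathbb E[A_aA_b^\top]/(a!\,b!)$ have operator norm at most one.

Multiply the generating functions at $u$ and $w$ and take expectations. This yields
$$\Lambda(u+w)-\Lambda(u)-\Lambda(w)=\log\Big(1+\sum_{a,b\ge1}\langle u^{\otimes a},N_{ab}\,w^{\otimes b}\rangle\Big).$$
Now compare the terms of degree $a$ in $u$ and degree $b$ in $w$. The $d^a\times d^b$ flattening of $\kappa_{a+b}/(a!\,b!)$ is obtained from
$$\sum_{m\ge1}\frac{(-1)^{m+1}}m\sum_{\substack{a_1+\dots+a_m=a\\ b_1+\dots+b_m=b}}N_{a_1b_1}\otimes\dots\otimes N_{a_mb_m}$$
by projecting onto symmetric tensors on both sides. All $a_s$ and $b_s$ are positive, so there are at most $2^{a+b}$ terms. Each has norm at most one, and $a!\,b!\le(a+b)!$. ∎

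### 2.2 Regular samples

Fix an even integer $k\ge2$. The following definition lists what the algorithm needs from its sample.

**Definition 2.1.** Points $x_1,\dots,x_n$ are *regular* if there are symmetric tensors $K_{l,i}$ of order $l$, for $2\le l\le k$ and $i\in[n]$, such that:

- **(R1)** We have $0\preceq K_{2,i}\preceq I$, and every flattening of $K_{l,i}$ has operator norm at most $2^ll!$.
- **(R2)** The symmetric tensors $W_{j,i}$ defined by
$$\exp\Big(w\cdot x_i-\sum_{l=2}^k\frac{K_{l,i}(w)}{l!}\Big)=\sum_{j\ge0}\frac{W_{j,i}(w)}{j!} \tag{4}$$
satisfy $\hat{\mathbb E}\langle T,W_{j,i}\rangle^2\le2\,j!\,|T|^2$ for all $j\le k$ and all $T$.
- **(R3)** We have $\hat{\mathbb E}(u\cdot x_i)^j\le2j^{j/2}$ whenever $|u|\le1$ and $j\in\{2,4,\dots,2k\}$.

The tensors $K_{l,i}$ appear only in the analysis. The algorithm never computes them.

**Proposition 2.4.** *Under Assumption 2.1, a sample of $n\ge(dk)^{Ck}$ independent copies of $x$ is regular with probability at least $0.9$.*

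*Proof.* Suppose first that $x$ has finite support, and use the coupling of Lemma 2.2. Let $\kappa_{l,i}$ be the cumulants of $G$ given $x=x_i$. Set $K_{2,i}=I-\kappa_{2,i}$, and $K_{l,i}=-\kappa_{l,i}$ for $l\ge3$. The Poincaré inequality gives $\kappa_{2,i}\preceq I$, so (R1) follows from Lemma 2.3.

Since $\kappa_{1,i}=x_i$, the left side of (4) agrees with $\mathbb E[e^{w\cdot G-|w|^2/2}\mid x=x_i]$ through degree $k$. Thus $W_{j,i}$ is the value at $x_i$ of
$$W_j=\mathbb E[\mathrm{He}_j(G)\mid x],$$
where $\mathrm{He}_j$ is the Hermite tensor. Jensen's inequality gives $\mathbb E\langle T,W_j\rangle^2\le j!\,|T|^2$. Together with Gaussian hypercontractivity, it also gives $\mathbb E|W_j|^4\le d^{2j}9^j(j!)^2$. Assumption 2.1 gives $\mathbb E(u\cdot x)^j\le j^{j/2}$ for even $j$, and $\mathbb E|x|^{2j}\le(d+2j)^j$.

The empirical means of $W_jW_j^\top$ for $j\le k$, and of $x^{\otimes j}$ for $j\le2k$, therefore have mean squared Euclidean error at most $(dk)^{O(k)}/n$. By Markov's inequality, all these errors are at most one with probability at least $0.9$. This proves (R2) and (R3).

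For general $x$, let $x^{(m)}=\mathbb E[x\mid\mathcal F_m]$, where the finite $\sigma$-fields $\mathcal F_m$ increase to the one generated by $x$. Each $x^{(m)}$ satisfies Assumption 2.1, and $x^{(m)}\to x$ almost surely. The set of regular samples is closed, because (R1) confines the tensors to a compact set and all three conditions are closed. The portmanteau theorem completes the proof. ∎

## 3 Searchable Forms and Certificates

We now introduce a convex family of polynomials with a useful property: if one of them is large at an unknown vector $r$, we can guess a direction correlated with $r$. We then show that these polynomials control every departure of a regular sample from Gaussian behavior.

### 3.1 Finding a correlated direction

We need two standard facts. First, a centered Gaussian $d_1\times d_2$ matrix $Z$ satisfies [21, Theorem 4.1.1]
$$\mathbb E\|Z\|\le\sqrt{2\max\{\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\}\,\log(d_1+d_2)}. \tag{5}$$
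Second, let $g$ be a standard Gaussian vector and $\mathcal C$ a measurable set with $\mathcal C=-\mathcal C$. Then
$$\mathbb P[g\in z+\mathcal C]=e^{-|z|^2/2}\,\mathbb E[\cosh(z\cdot g)\mathbf 1(g\in\mathcal C)]\ge e^{-|z|^2/2}\,\mathbb P[g\in\mathcal C]. \tag{6}$$
Put $\omega=\sqrt{2\log(2d^k)}$, and fix a tolerance $\eta\in(0,1)$.

**Definition 3.1.** Let $1\le l\le k$, and let $\Pi$ be a positive semidefinite operator on $(\mathbb R^d)^{\otimes l}$. View $Z\sim N(0,\Pi)$ as a $d\times d^{l-1}$ matrix. We call $\Pi$ *searchable of order $l$* if
$$\Pi\preceq I,\qquad \mathbb EZZ^\top\preceq I,\qquad \mathbb EZ^\top Z\preceq I.$$
Its associated form is $Q_\Pi(w)=\langle w^{\otimes l},\Pi\,w^{\otimes l}\rangle$.

These conditions are linear matrix inequalities in $\Pi$. The searchable operators of a given order thus form a convex set containing zero. Those of order one are the positive semidefinite matrices of trace at most one.

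The procedure $\mathrm{Search}(\Pi)$ draws $Z\sim N(0,\Pi)$ and chooses uniformly one of its $m=\min\{d,\lfloor16/\eta^2\rfloor\}$ leading left singular vectors. It returns that unit vector with a random sign.

**Lemma 3.1.** *Let $\Pi$ be searchable, and suppose that $|r|\le1$ and $Q_\Pi(r)\ge\eta$. Then $u=\mathrm{Search}(\Pi)$ satisfies $u\cdot r\ge\eta^2/20$ with probability at least $d^{-O(k/\eta^2)}$.*

*Proof.* Write $Z=\Pi^{1/2}g$. By (5) and Markov's inequality, the symmetric set $\mathcal C=\{g:\|\Pi^{1/2}g\|\le2\omega\}$ has probability at least $1/2$. Let $t=8\omega/\eta$. Since $|\Pi^{1/2}r^{\otimes l}|\le1$, inequality (6) shows that $g\in t\,\Pi^{1/2}r^{\otimes l}+\mathcal C$ with probability at least $e^{-t^2/2}/2$. On this event,
$$Z/t=Z_0+Z_1,\qquad Z_0=\Pi r^{\otimes l},\qquad \|Z_1\|\le\eta/4.$$
We have $|Z_0|\le1$ and $|Z_0^\top r|\ge Q_\Pi(r)\ge\eta$.

The largest singular value of $Z/t$ is at most $5/4$. Those after the $m$-th, if there are any, are at most $(m+1)^{-1/2}+\eta/4\le\eta/2$. Let $P$ project onto the span of the $m$ leading left singular vectors. Then
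$$\tfrac34\eta\le|Z^\top r|/t\le\tfrac54|Pr|+\tfrac12\eta,$$
so $|Pr|\ge\eta/5$. One of these $m$ vectors therefore satisfies $|u\cdot r|\ge\eta/(5\sqrt m)\ge\eta^2/20$. It is selected, with the correct sign, with probability $1/(2m)$. ∎

### 3.2 Certifying Gaussian behavior

Given a regular sample, we compute matrices $\Sigma_1,\dots,\Sigma_n$ such that
$$0\preceq\Sigma_i\preceq I,\qquad \hat{\mathbb E}\langle T,x_ix_i^\top-\Sigma_i\rangle^2\le4|T|^2\quad\text{for all matrices }T. \tag{7}$$
The second condition bounds the operator norm of a matrix that is affine in the unknowns, so (7) is a semidefinite program. It is feasible: since $W_{2,i}=x_ix_i^\top-K_{2,i}$, one can take $\Sigma_i=K_{2,i}$. We fix an arbitrary solution, and think of $\Sigma_i$ as a local covariance at $x_i$.

Let $H_j(t;a)$ be the Hermite polynomials of variance $a$, defined by $e^{st-as^2/2}=\sum_jH_j(t;a)s^j/j!$. For polynomials $p$ and $p'$, we write $p\sqsubseteq p'$ if $p'-p$ is a sum of squares. By Lagrange's identity, the Cauchy–Schwarz inequality holds in this order. Also, $0\sqsubseteq p_1\sqsubseteq p_1'$ and $0\sqsubseteq p_2\sqsubseteq p_2'$ imply $p_1p_2\sqsubseteq p_1'p_2'$.

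**Proposition 3.2.** *Let the sample be regular and let (7) hold. For $1\le j\le k$ and $c\in[-1,1]^n$, define the form*
$$S(w)=\hat{\mathbb E}\,c_i\,H_j(w\cdot x_i;\,w^\top\Sigma_iw).$$
*There are searchable operators $\Pi_1,\dots,\Pi_j$, of orders $1,\dots,j$, such that*
$$S(w)^2\sqsubseteq k^{Ck}\sum_{l=1}^jQ_{\Pi_l}(w)\,|w|^{2(j-l)}. \tag{8}$$
*Such operators can be found by a semidefinite program of size $d^{O(k)}$.*

*Proof.* Put $M_{2,i}=K_{2,i}-\Sigma_i$, and $M_{l,i}=K_{l,i}$ for $l\ge3$. We first show that these tensors are controlled by searchable forms.

For $l=2$, we have $\|M_{2,i}\|\le1$ and $M_{2,i}=(x_ix_i^\top-\Sigma_i)-W_{2,i}$. By (7) and (R2), $\hat{\mathbb E}\langle T,M_{2,i}\rangle^2\le16|T|^2$. Hence the covariance $\Gamma_2$ of $\sum_ig_iM_{2,i}/(4\sqrt n)$, where the $g_i$ are independent standard normals, is searchable of order two. Moreover,
$$M_{2,i}(w)^2\sqsubseteq|w|^4,\qquad \hat{\mathbb E}M_{2,i}(w)^2=16\,Q_{\Gamma_2}(w). \tag{9}$$

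For $l\ge3$, let $K=K_{l,i}/(2^ll!)$, and contract one index of $K$ with $G$. This gives a Gaussian tensor $Z$ of order $l-1$. The $d\times d^{l-1}$ flattening of $K$ has norm at most one, which bounds both the covariance of $Z$ and $\mathbb EZZ^\top$ by $I$. The $d^2\times d^{l-2}$ flattening bounds $\mathbb EZ^\top Z$ by $I$. So the covariance of $Z$ is searchable of order $l-1$, with form $|K(\cdot,w,\dots,w)|^2$. By Cauchy–Schwarz,
$$K(w)^2\sqsubseteq|w|^2\,|K(\cdot,w,\dots,w)|^2\sqsubseteq|w|^{2l}.$$
Let $\Gamma_l$ be the average of these covariances over $i$. It is searchable of order $l-1$, and
$$M_{l,i}(w)^2\sqsubseteq(2^ll!)^2|w|^{2l},\qquad \hat{\mathbb E}M_{l,i}(w)^2\sqsubseteq(2^ll!)^2\,|w|^2\,Q_{\Gamma_l}(w). \tag{10}$$

Multiplying (4) by $\exp(\sum_{l=2}^kM_{l,i}(w)/l!)$ gives $\exp(w\cdot x_i-w^\top\Sigma_iw/2)$. Comparing terms of degree $j$, we obtain
$$H_j(w\cdot x_i;w^\top\Sigma_iw)=W_{j,i}(w)+\sum_{J\subsetneq[j]}\ \sum_{\mathcal P}W_{|J|,i}(w)\prod_{I\in\mathcal P}M_{|I|,i}(w).$$
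Here $\mathcal P$ ranges over the partitions of $[j]\setminus J$ into blocks of size at least two. This writes $S$ as a sum of at most $(j+1)^j$ terms, whose squares we bound separately.

The first term is $T(w)$, where $T=\hat{\mathbb E}c_iW_{j,i}$. By (R2), $|T|^2\le2\,j!$. Thus the covariance of $gT/\sqrt{2\,j!}$, for a standard normal $g$, is searchable of order $j$. Its form is $T(w)^2/(2\,j!)$.

Every other term has the form $\hat{\mathbb E}\,c_iW_{m,i}(w)M_{l,i}(w)R_i(w)$, where we have singled out one block, of size $l$, and $R_i$ is the product over the remaining blocks. By Cauchy–Schwarz, (R2), and the first parts of (9) and (10),
$$\begin{aligned}\big(\hat{\mathbb E}\,c_iW_{m,i}(w)M_{l,i}(w)R_i(w)\big)^2&\sqsubseteq\hat{\mathbb E}W_{m,i}(w)^2\cdot\hat{\mathbb E}\big[M_{l,i}(w)^2R_i(w)^2\big]\\&\sqsubseteq k^{O(k)}\,|w|^{2(j-l)}\,\hat{\mathbb E}M_{l,i}(w)^2.\end{aligned}$$
By the second parts of (9) and (10), this is bounded by a term of the type appearing in (8).

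To obtain (8), apply Cauchy–Schwarz to the sum of all terms, and average the searchable operators of each order. Finally, both (8) and Definition 3.1 are semidefinite constraints on $\Pi_1,\dots,\Pi_j$. ∎

## 4 Global Minimization of Lipschitz Losses

In this section, we prove the optimization result. The algorithm receives independent copies of a pair $(x,f)$, and it can evaluate each sampled function at unit cost.

**Theorem 4.1.** *Let $(x,f)$ be a random pair in which $x$ is $\sigma$-subgaussian and $f:\mathbb R\to\mathbb R$ is $L$-Lipschitz, with $\mathbb E|f(0)|<\infty$. Let $F(w)=\mathbb Ef(w\cdot x)$. Given $\sigma$, $L$, $\epsilon>0$ and $\delta\in(0,1/2)$, one can compute $w$ with $|w|\le1$ such that, with probability at least $1-\delta$,*
$$F(w)\le\min_{|w'|\le1}F(w')+\epsilon.$$
*For an even integer $k=O(1+\sigma^2L^2/\epsilon^2)$, the algorithm uses $(dk)^{O(k)}\log(1/\delta)$ samples and time $d^{\,k^{O(k)}}\log^2(1/\delta)$.*

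We begin by normalizing. Let $s$ be an independent random sign and let $\lambda=2\sigma/c_0$. Replace $x$ by $sx/\lambda$, replace $f(t)$ by $f(s\lambda t)/(\lambda L)$, and replace $\epsilon$ by $\epsilon/(\lambda L)$. By Theorem 2.1, we may then suppose that Assumption 2.1 holds and that $f$ is $1$-Lipschitz.

Fix a regular sample and a solution of (7). Let $\hat F(w)=\hat{\mathbb E}f_i(w\cdot x_i)$, and let $w^*$ minimize $\hat F$ over the unit ball. By (R3), $\hat F$ is $2$-Lipschitz. For a current estimate $v$, we always write $r=w^*-v$.

### 4.1 Matching the local variances

We first look for a covariance matrix $\rho$ that reproduces the unknown numbers $r^\top\Sigma_ir$. Define
$$\mathcal T\rho=n^{-1/2}\big(\langle\Sigma_i,\rho\rangle\big)_{i\in[n]},\qquad \mathcal D_v=\Big\{\rho\succeq0:\ \operatorname{tr}\rho\le\min\big\{1,\,(1-|v|^2+4\sqrt\eta)_+\big\}\Big\}.$$
Let $t=4\omega/\eta$. We draw $g\sim N(0,I_n)$ and solve the convex problem
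$$\rho=\arg\min_{\rho'\in\mathcal D_v}\ \big\{|\mathcal T\rho'-g/t|^2+|\rho'|^2\big\}. \tag{11}$$

**Lemma 4.2.** *Suppose that $|r|\le1$ and $(v\cdot r)^2\le4\eta$. With probability at least $d^{-O(k/\eta^2)}$, the solution of (11) satisfies*
$$\hat{\mathbb E}\big(\langle\Sigma_i,\rho\rangle-r^\top\Sigma_ir\big)^2+|\rho|^2\le r^\top\rho r+\eta. \tag{12}$$

*Proof.* We have
$$|r|^2=|w^*|^2-|v|^2-2v\cdot r\le1-|v|^2+4\sqrt\eta, \tag{13}$$
so $\rho^*=rr^\top$ lies in $\mathcal D_v$. Also $|\mathcal T\rho^*|\le1$.

The adjoint of $\mathcal T$ is $\mathcal T^*g=n^{-1/2}\sum_ig_i\Sigma_i$, and (5) gives $\mathbb E\|\mathcal T^*g\|\le\omega$. By Markov's inequality and (6), with probability at least $e^{-t^2/2}/2$ we have $g=t\mathcal T\rho^*+g'$ with $\|\mathcal T^*g'\|\le2\omega$.

The first-order condition for (11) is
$$\langle\mathcal T\rho-g/t,\ \mathcal T(\rho^*-\rho)\rangle+\langle\rho,\rho^*-\rho\rangle\ge0.$$
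On the event above, it rearranges to
$$|\mathcal T(\rho-\rho^*)|^2+|\rho|^2\le r^\top\rho r+\langle\mathcal T^*g',\rho-\rho^*\rangle/t.$$
The trace norm of $\rho-\rho^*$ is at most two, so the last term is at most $4\omega/t=\eta$. ∎

### 4.2 Replacing the remainder by a Gaussian vector

Given $v$ and $\rho\in\mathcal D_v$, we construct a list $\mathcal L(v,\rho)$ of searchable operators.

Let $\phi_i(t)=f_i(v\cdot x_i+t)-f_i(v\cdot x_i)$. By Jackson's theorem, there is a polynomial $p_i$ of degree at most $k$ that is within $C/\sqrt k$ of $\phi_i$ on $[-4\sqrt k,4\sqrt k]$. It can be computed from $O(k)$ values of $\phi_i$, and it is $O(\sqrt k)$ on this interval. Chebyshev's bound on the growth of a polynomial outside an interval then gives
$$|\phi_i(t)-p_i(t)|\le\frac C{\sqrt k}+C\sqrt k\,\Big(\frac t{2\sqrt k}\Big)^k\qquad\text{for all }t\in\mathbb R. \tag{14}$$
The right side has mean $O(1/\sqrt k)$ under any law of $t$ whose $k$-th moment is at most $2k^{k/2}$.

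Put $a_i=\langle\Sigma_i,\rho\rangle\in[0,1]$, let $\xi$ be a standard normal variable, and expand
$$p_i(t)=\sum_{j=0}^kc_{ij}H_j(t;a_i),\qquad c_{ij}=\mathbb E\,p_i^{(j)}(\sqrt{a_i}\,\xi)/j!. \tag{15}$$
Since $p_i$ is $O(\sqrt k)$ on $[-1,1]$, its coefficients are at most $C^k$ in absolute value. Hence $|c_{ij}|\le B$ for some fixed $B=k^{O(k)}$.

For each $j\in[k]$, apply Proposition 3.2 with the weights $c_{ij}/B$, and call the resulting form $S_j$. The list $\mathcal L(v,\rho)$ consists of all the operators obtained in this way, together with the two operators of order one
$$\rho\qquad\text{and}\qquad vv^\top/\max\{4,|v|^2\}.$$
It has at most $k^2+2$ members, and it is computed without knowledge of $r$.

**Lemma 4.3.** *Suppose that $|r|\le1$, that (12) holds, and that $Q_\Pi(r)\le\eta$ for every $\Pi\in\mathcal L(v,\rho)$. Let $\zeta\sim N(0,\rho)$, and let $w$ be the projection of $v+\zeta$ onto the unit ball. Then*
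$$\mathbb E_\zeta\hat F(w)\le\hat F(w^*)+C/\sqrt k+k^{O(k)}\eta^{1/4}.$$

*Proof.* Put $s_i=r^\top\Sigma_ir\in[0,1]$. Since $\rho$ is in the list, (12) gives $\hat{\mathbb E}(a_i-s_i)^2\le2\eta$ and $|\rho|^2\le2\eta$.

By (14), (15) and (R3),
$$\hat F(w^*)-\hat F(v)=\hat{\mathbb E}\phi_i(r\cdot x_i)=\hat{\mathbb E}c_{i0}+\sum_{j=1}^k\hat{\mathbb E}\,c_{ij}H_j(r\cdot x_i;a_i)+O(1/\sqrt k).$$
For $a,s\in[0,1]$ and $j\le k$, we have $|H_j(t;a)-H_j(t;s)|\le k^{O(k)}(1+t^k)|a-s|$. By Cauchy–Schwarz and (R3), replacing $a_i$ by $s_i$ in each $H_j$ changes the sum by at most $k^{O(k)}\sqrt\eta$. After this replacement the $j$-th term equals $BS_j(r)$, and (8) bounds its absolute value by $k^{O(k)}\sqrt\eta$. Therefore
$$\big|\hat F(w^*)-\hat F(v)-\hat{\mathbb E}c_{i0}\big|\le C/\sqrt k+k^{O(k)}\sqrt\eta. \tag{16}$$

Next, (14) shows that $c_{i0}$ is within $C/\sqrt k$ of $\mathbb E\phi_i(\sqrt{a_i}\,\xi)$. The variable $\zeta\cdot x_i$ is centered Gaussian with variance $x_i^\top\rho x_i$. Since $\phi_i$ is $1$-Lipschitz,
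$$\big|\mathbb E\phi_i(\zeta\cdot x_i)-\mathbb E\phi_i(\sqrt{a_i}\,\xi)\big|\le\Big|\sqrt{x_i^\top\rho x_i}-\sqrt{a_i}\Big|\le\big|\langle\rho,x_ix_i^\top-\Sigma_i\rangle\big|^{1/2}.$$
By (7), the average of the right side is at most $(4|\rho|^2)^{1/4}$. Thus
$$\big|\mathbb E_\zeta\hat F(v+\zeta)-\hat F(v)-\hat{\mathbb E}c_{i0}\big|\le C/\sqrt k+C\eta^{1/4}. \tag{17}$$

It remains to account for the projection. We have $|v|\le2$, so $vv^\top/4$ is in the list and (13) holds. In particular $1-|v|^2+4\sqrt\eta\ge0$, and the definition of $\mathcal D_v$ gives
$$\mathbb E|v+\zeta|^2=|v|^2+\operatorname{tr}\rho\le1+4\sqrt\eta.$$
Moreover,
$$\operatorname{Var}|v+\zeta|^2=4v^\top\rho v+2|\rho|^2\le18|\rho|.$$
Hence $\mathbb E|v+\zeta-w|\le\mathbb E(|v+\zeta|^2-1)_+\le C\eta^{1/4}$. The result follows from (16), (17) and the Lipschitz property of $\hat F$. ∎

### 4.3 The algorithm

Take $\eta=k^{-C_1k}$, where $C_1$ is large enough that the total error in Lemma 4.3 is $O(1/\sqrt k)$. Then choose an even $k=O(1+\epsilon^{-2})$ for which this error is at most $\epsilon/4$. Let $\alpha=\eta^2/20$.

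A *run* starts from $v=0$ and performs $N=\lfloor\alpha^{-2}\rfloor+1$ rounds of the following steps.

1. Compute $\rho$ from (11), with a fresh $g$.
2. Draw $\zeta\sim N(0,\rho)$, and record the projection of $v+\zeta$ onto the unit ball as a candidate.
3. Compute $\mathcal L(v,\rho)$, and choose a member $\Pi$ uniformly at random.
4. Draw $u=\mathrm{Search}(\Pi)$, and replace $v$ by $v+\alpha u$.

*Proof of Theorem 4.1.* Call a candidate $w$ *good* if $\hat F(w)\le\hat F(w^*)+\epsilon/2$. Say that a round *advances* if $u\cdot r\ge\alpha$. We claim that a round which starts with $|r|\le1$ records a good candidate or advances with probability at least $p=d^{-O(k/\eta^2)}$.

If $(v\cdot r)^2>4\eta$, then $\Pi=vv^\top/4$ is in the list and $Q_\Pi(r)>\eta$. Step 3 selects it with probability at least $1/(k^2+2)$, and Lemma 3.1 gives the claim.

Otherwise, Lemma 4.2 shows that (12) holds with probability $d^{-O(k/\eta^2)}$. Condition on such a $\rho$. If some member of the list has $Q_\Pi(r)\ge\eta$, we again apply Lemma 3.1. If none does, Lemma 4.3 gives $\mathbb E_\zeta[\hat F(w)-\hat F(w^*)]\le\epsilon/4$. This difference is nonnegative, so the candidate is good with probability at least $1/2$. This proves the claim.

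Initially $|r|\le1$. In a round that advances,
$$|r-\alpha u|^2\le|r|^2-\alpha^2.$$
Advancing thus preserves $|r|\le1$, and it cannot occur in all $N$ rounds. A run therefore records a good candidate with probability at least $p^N=d^{-k^{O(k)}}$. We perform $\lceil3p^{-N}\rceil$ independent runs and return the candidate with the smallest value of $\hat F$. On a regular sample, it is good with probability at least $0.9$. If any program is infeasible, we return zero.

Take $n=(dk)^{Ck}$, so that the sample is regular with probability at least $0.9$ by Proposition 2.4. Symmetrization and the contraction inequality give
$$\mathbb E\sup_{|w|\le1}\big|\hat F(w)-\hat F(0)-F(w)+F(0)\big|\le4\sqrt{d/n}.$$
The supremum is thus at most $\epsilon/4$ with probability at least $0.9$. Altogether, the output is $\epsilon$-optimal for $F$ with probability at least $0.7$. Each round takes time $(dk)^{O(k)}$, so the total time is $d^{\,k^{O(k)}}$.

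To reach confidence $1-\delta$, repeat the procedure $O(\log(1/\delta))$ times with accuracy $\epsilon/2$, and compare the outputs on a fresh sample. Since $|f(w\cdot x)-f(0)|\le|w\cdot x|$ has subgaussian tails, $O(k\log(1/\delta))$ fresh examples suffice. ∎

### 4.4 Losses of several projections

Subgaussianity is preserved under mixtures. This allows a direct reduction from several projections to one.

**Theorem 4.4.** *Let $(x,f)$ be a random pair in which $x$ is $\sigma$-subgaussian and $f:\mathbb R^q\to[-1,1]$ is $L$-Lipschitz. With probability at least $1-\delta$, one can minimize $\mathbb Ef(Ux)$ over $\{U\in\mathbb R^{q\times d}:|U|\le1\}$ to additive accuracy $\epsilon$ in time $d^{\,c}\log^2(1/\delta)$, where $c$ depends only on $q$, $\sigma L$ and $\epsilon$.*

*Pro…* We rescale so that $\sigma=1$, and put $R=8/\sqrt\epsilon$. For $|U|\le1$ we have $\mathbb E|Ux|^2\le4$, so $\mathbb P[|Ux|>R]\le\epsilon/16$.

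Restrict $f$ to $[-R,R]^q$ and extend it by reflections. The extension is $4R$-periodic in each coordinate, $L$-Lipschitz, and bounded by one. A sufficiently high Fejér mean approximates it uniformly within $\epsilon/8$. This mean has the form $\sum_{\theta\in\Theta}\operatorname{Re}(c_\theta e^{\mathrm i\theta\cdot t})$, with $|c_\theta|\le1$, where the finite set $\Theta$ depends only on $q$, $L$ and $\epsilon$. The coefficients can be computed by quadrature at a cost independent of $d$. For all $|U|\le1$,
$$\Big|\mathbb Ef(Ux)-\mathbb E\sum_{\theta\in\Theta}\operatorname{Re}\big(c_\theta e^{\mathrm i\langle U,\theta x^\top\rangle}\big)\Big|\le\epsilon/4.$$

Draw $\theta$ uniformly from $\Theta$, independently of $(x,f)$. The vector $\theta x^\top\in\mathbb R^{qd}$ is subgaussian with parameter $\max_{\Theta}|\theta|$. The function $t\mapsto\operatorname{Re}(c_\theta e^{\mathrm it})$ is $1$-Lipschitz. Apply Theorem 4.1 to this pair, with accuracy $\epsilon/(2\,\#\Theta)$. ∎

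## 5 Proper Learning via the Ramp Loss

We return to classification, with $\epsilon,\delta\in(0,1/2)$. For $y\in\{\pm1\}$, let $E_y=\{t\in\mathbb R^q:\beta(\operatorname{sign}t)\ne y\}$ be the set of scores that misclassify the label $y$. Define the ramp of the distance to this set by
$$\varphi_y(t)=\max\{0,\ 1-\operatorname{dist}(t,E_y)/\gamma\},$$
with $\varphi_y=0$ if $E_y$ is empty. This function is $(1/\gamma)$-Lipschitz, and
$$\mathbf 1(t\in E_y)\le\varphi_y(t)\le\mathbf 1\Big(t\in E_y\ \text{ or }\ \min_a|t_a|<\gamma\Big). \tag{18}$$

**Theorem 5.1.** *Suppose that $x$ is $\sigma$-subgaussian, the labels are arbitrary, and $0<\gamma\le\sigma$. There is an algorithm that, with probability at least $1-\delta$, returns $h\in\mathcal H_\beta$ with*
$$\operatorname{err}(h)\le\mathrm{opt}_\gamma+\epsilon.$$
*Its running time is $d^{\,c}\log^2(1/\delta)$, where $c$ depends only on $q$, $\sigma/\gamma$ and $\epsilon$. For $q=1$, one can take $c=k^{O(k)}$ with $k=O(\sigma^2/(\gamma\epsilon)^2)$.*

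*Proof.* Choose $(U,b)$ that attains (3) within $\epsilon/5$, and put $M=\gamma+2\sigma\sqrt{5q/\epsilon}$. Except with probability $\epsilon/5$, we have $|u_a\cdot x|\le M-\gamma$ for all $a$. Clipping each $b_a$ to $[-M,M]$ therefore increases the probability in (3) by at most $\epsilon/5$.

Take a grid in $[-M,M]^q$ with covering radius $\gamma\epsilon/5$. By (18) and the Lipschitz property, some grid point $b'$ satisfies
$$\mathbb E\,\varphi_y(Ux+b')\le\mathrm{opt}_\gamma+3\epsilon/5.$$
For every grid point $b'$, minimize this expectation over $|U|\le\sqrt q$ to accuracy $\epsilon/5$. We use Theorem 4.1 if $q=1$ and Theorem 4.4 otherwise, dividing the failure probability $\delta/2$ among the grid points. By the first inequality in (18), one of the resulting classifiers has error at most $\mathrm{opt}_\gamma+4\epsilon/5$. Comparing the classifiers on a fresh sample loses at most a further $\epsilon/5$. ∎

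**Corollary 5.2.** *Under (1) and (2), the class $\mathcal H_\beta$ is properly learnable to error $\mathrm{opt}+\epsilon$ in time polynomial in $d$, for fixed $q$, $\sigma A$ and $\epsilon$. For halfspaces, the time is $d^{\,2^{\tilde O(\sigma^2A^2/\epsilon^4)}}\log^2(1/\delta)$.*

*Proof.* Normalize each nonconstant halfspace to have a unit normal, and represent each constant one by $u_a=0$ and $|b_a|=\gamma$. Then (2) gives $\mathrm{opt}_\gamma\le\mathrm{opt}+qA\gamma$. Apply Theorem 5.1 with accuracy $\epsilon/2$ and $\gamma=\min\{\sigma,\epsilon/(2qA)\}$. The stated time follows because (1) and (2) force $\sigma A=\Omega(1)$. ∎

On the hypercube, a given representation of a halfspace may have a tiny margin on much of the domain. However, a nearby halfspace always has a margin that is independent of $d$. This is essentially a result of O'Donnell and Servedio [19]. We give a short proof of the version needed here.

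**Lemma 5.3.** *Let $x$ be uniform on $\{\pm1\}^d$. There is $\gamma(\epsilon)=2^{-\tilde O(1/\epsilon^2)}$ such that, for every halfspace $h$, there exist $w'$ with $|w'|\le1$ and $b'\in\mathbb R$ satisfying*
$$\mathbb P\big[h(x)(w'\cdot x+b')<\gamma(\epsilon)\big]\le3\epsilon.$$

*Proof.* Write $h(x)=\operatorname{sign}(w\cdot x+b)$. After a perturbation and a reordering, we may suppose that no vertex lies on the hyperplane and that $|w_1|\ge\dots\ge|w_d|>0$. Let $K=\min\{d,\lceil\epsilon^{-2}\rceil\}$. Split
$$w\cdot x+b=\ell(x_1,\dots,x_K)+Y,\qquad Y=\sum_{j>K}w_jx_j,\qquad \tau^2=\mathbb EY^2.$$

We claim that $(w,b)$ can be scaled so that
$$\tau\le1/\epsilon\qquad\text{and}\qquad\mathbb P[|w\cdot x+b|<1]\le2\epsilon. \tag{19}$$
This is clear if $K=d$. Otherwise, scale so that $\max\{|w_K|,\epsilon\tau\}=1$. If $|w_K|=1$, the Erdős–Littlewood–Offord inequality, applied to the first $K$ terms, bounds the probability by $K^{-1/2}\le\epsilon$. If $\epsilon\tau=1$, every weight in $Y$ is at most $\epsilon\tau$ in absolute value, and the Berry–Esseen theorem bounds the probability by $2\epsilon$.

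Let $M=\epsilon^{-2}+1$. Consider the following linear conditions on an affine function $\ell'$, one for each $z\in\{\pm1\}^K$:
$$\ell'(z)=\ell(z)\ \text{ if }|\ell(z)|\le M,\qquad \operatorname{sign}(\ell(z))\,\ell'(z)\ge M\ \text{ otherwise}.$$
This system is satisfied by $\ell$. It has $K+1$ unknowns, coefficients $\pm1$, and right sides bounded by $M$. Cramer's rule, applied to a minimal face, gives a solution $\ell'$ whose coefficients are at most $(K+1)!\,M$ in absolute value.

Whenever $|w\cdot x+b|\ge1$ and $|Y|\le M-1$, we have $h(x)(\ell'+Y)\ge1$. By (19) and Chebyshev's inequality, these conditions fail with probability at most $2\epsilon+\epsilon^2\le3\epsilon$. The weight vector of $\ell'+Y$ has norm at most $\sqrt K\,(K+1)!\,M+1/\epsilon$. Dividing by this number completes the proof. ∎

**Corollary 5.4.** *If $x$ is uniform on $\{\pm1\}^d$, then $\mathcal H_\beta$ is properly learnable to error $\mathrm{opt}+\epsilon$ in time polynomial in $d$, for fixed $q$ and $\epsilon$.*

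*Proof.* By Hoeffding's inequality, $x$ is $1$-subgaussian. Apply Lemma 5.3, with accuracy $\epsilon/(6q)$, to each halfspace of an optimal classifier. This gives $\mathrm{opt}_\gamma\le\mathrm{opt}+\epsilon/2$ for $\gamma=\gamma(\epsilon/(6q))$. Now use Theorem 5.1 with accuracy $\epsilon/2$. ∎

**Remark 5.1** (Robustness to distribution shift). Suppose that a halfspace is judged by its worst error over all distributions within Wasserstein distance $\theta>0$ of the data distribution, with Euclidean transport cost and fixed labels. Ho-Nguyen and Wright [13, Section 3] show that this problem has the same optimal value as
$$\inf_{w,b}\ \theta|w|+\mathbb E\min\big\{1,\,(1-y(w\cdot x+b))_+\big\},$$
and that an $\epsilon$-optimal pair $(w,b)$ yields an $\epsilon$-optimal classifier. The objective equals one at the origin, so we may restrict to $|w|\le1/\theta$. As in Theorem 5.1, clipping $b$ to $|b|\le1+4\sigma/(\theta\sqrt\epsilon)$ costs at most $\epsilon/4$. We can then place $b$ on a grid of spacing $\epsilon$, place an upper bound for $|w|$ on a grid of spacing $\epsilon/\theta$, and apply Theorem 4.1 to each pair. For subgaussian features and arbitrary labels, this finds the global optimum to accuracy $O(\epsilon)$ in time polynomial in $d$, when $\sigma/\theta$ and $\epsilon$ are fixed.
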